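\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\de}{\bm{\delta}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{The Worst-Case Convergence Rate of Matching Pursuit
Self Projections Is Not Computable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Self Projected Matching Pursuit computes a projection by running Matching
Pursuit on $k$ linearly independent atoms. For every initial residual, the
squared error is known to decay at the rate $1-\lambda/k$ or faster, where
$\lambda$ is the least eigenvalue of the Gram matrix. We consider the best rate
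that is valid for all initial residuals, with ties broken by index. For every
sufficiently large fixed $k$, no algorithm can approximate this rate to within
a certain fixed positive error, even for rational Gram matrices in a prescribed
neighborhood of the identity. Hence every computable improvement of the known
bound misses the optimum by a fixed margin on some sets of atoms. We also show
that periodic selection patterns can fail to approach the worst case.
\end{abstract}

\section{Introduction}
Matching Pursuit (MP) approximates a signal by repeatedly removing from the
residual its component along the best correlated atom of a dictionary
\cite{MZ}. Self Projected Matching Pursuit (SPMP) \cite{RB} applies the same
operation to the atoms already selected, and so obtains the orthogonal
projection onto their span with little storage. Rebollo-Neira,
Rozlo\v{z}n\'{\i}k and Sasmal \cite[Proposition 1]{RRS} proved that $j$ of these
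self projection steps multiply the squared error by at most
\begin{equation}\label{known}
(1-\lambda/k)^j,
\end{equation}
where $\lambda$ is the least eigenvalue of the Gram matrix of the $k$ selected
atoms. Their proof applies to every initial residual. Since it uses only one
eigenvalue, one may ask how far the bound can be improved by using the whole
matrix.

The self projection is the Gauss--Southwell method for the normal equations.
Sharper rates for this method, and for MP, have been derived from geometric
constants that control a single step \cite{Nut,Loc,MTB}. For the sublinear
convergence of MP over general dictionaries the optimal exponent is known
\cite{KS}. None of these results gives the optimal linear rate for a given set
of atoms. For other selection rules that rate is accessible. It is a spectral
radius if the atoms are visited cyclically, and a joint spectral radius if each
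sweep may use any order. In both cases it can be computed to any accuracy, and
it is approached by periodic orders \cite{BW}. With greedy selection the order
depends on the residual, and MP is known to exhibit chaotic behavior
\cite{DMA}.

We break ties by index and take the worst case over all initial residuals. For
every sufficiently large fixed $k$, and in every neighborhood of the identity
matrix, we establish the following.
\begin{itemize}
\item There are fixed numbers $\varrho_0<\varrho_1$ such that no algorithm
distinguishes rational Gram matrices with optimal rate at most $\varrho_0$ from
those with optimal rate at least $\varrho_1$.
\item There is a rational Gram matrix with optimal rate at least $\varrho_1$ for
which every eventually periodic selection converges at a rate at most
$\varrho_0$.
\end{itemize}
The obstruction therefore occurs among the best conditioned problems.

The closest earlier result is the undecidability of global stability for
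saturated linear systems, due to Blondel, Bournez, Koiran and Tsitsiklis
\cite{BBKT}. We borrow their use of Hooper's theorem \cite{Hoo}. Storing a tape
in the digits of a real number is also a standard device \cite{Moo}, and
symmetric neural networks are known to simulate Turing machines when supplied
with an external clock \cite{SOA}. Here the only operation is the greedy
orthogonal projection, and there is no external clock. Moreover, a simulation
along one trajectory says little about the worst case. We must also prove that
all the residuals which encode no computation converge faster.

Sec.~\ref{main} defines the optimal rate and proves that it is not computable.
Sec.~\ref{per} treats periodic selections. Sec.~\ref{con} contains the
conclusions.

\section{Self projections}\label{main}
Vectors and matrices are written in boldface, and $\|\cdot\|$ is the Euclidean
norm or the induced matrix norm. Let $\bv d_1,\dots,\bv d_k$ be linearly
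independent unit vectors with Gram matrix $\bv G$. The component of the residual
orthogonal to their span plays no role, so we take $\bv r^0$ in the span. The
self projection steps are
\begin{equation}\label{mp}
\bv r^j=\bv r^{j-1}-\la\bv d_{l_j},\bv r^{j-1}\ra\bv d_{l_j},
\end{equation}
where $l_j$ is the smallest index $i$ maximizing $|\la\bv d_i,\bv r^{j-1}\ra|$.

Write $\bv G=\bv I-\bv A$ and $\bv r=\sum_i x_i\bv d_i$. We call $A_{il}$ the
\emph{coupling} of atoms $i$ and $l$, and $g_i=\la\bv d_i,\bv r\ra=(\bv G\bv x)_i$
the \emph{charge} of atom $i$. When atom $i$ is selected we say that it
\emph{fires}, with \emph{step} $c=g_i$. The effect is
\begin{equation}\label{fire}
x_i\leftarrow x_i-c=(\bv A\bv x)_i,\qquad g_i\leftarrow0,\qquad
g_l\leftarrow g_l+A_{li}c\quad(l\ne i).
\end{equation}

\subsection{The optimal convergence rate}
Set
\[
\gamma_j=\sup_{\bv r^0\ne0}\frac{\|\bv r^j\|^2}{\|\bv r^0\|^2},\qquad
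\varrho(\bv G)=\inf_{j\ge1}\gamma_j^{1/j}.
\]
Since $\gamma_{i+j}\le\gamma_i\gamma_j$, the infimum is also the limit. Thus
$\varrho(\bv G)$ is the infimum of the numbers $\beta$ for which
$\|\bv r^j\|^2\le C\beta^j\|\bv r^0\|^2$ holds, for all $j$ and $\bv r^0$, with
some constant $C$. The bound \eqref{known} says that $\gamma_1\le1-\lambda/k$.
An elementary observation shows that it can be improved indefinitely.

\begin{proposition}\label{above}
Given a rational $\bv G$, one can compute a sequence of upper bounds converging
to $\varrho(\bv G)$.
\end{proposition}
\begin{proof}
The initial coefficients that produce given indices $l_1,\dots,l_j$ form a
semialgebraic set defined over the rationals. On this set $\|\bv r^j\|^2$ is a
rational quadratic form. Hence $\gamma_j$ can be computed to any accuracy by
Tarski's decision procedure \cite{Tar}.
\end{proof}

Our main result implies that there is no general rule for stopping this
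sequence at a prescribed accuracy. A Turing machine is \emph{mortal} if it halts
from every state and every content of its two-way infinite tape. Hooper
\cite{Hoo} proved that mortality is undecidable. By compactness, the running
times of a mortal machine are bounded.

\begin{theorem}\label{thm}
There is an integer $k_0$ with the following property. For every $k\ge k_0$ and
$0<\eta<1$ there are rationals $0<\varrho_0<\varrho_1<1$ and an algorithm that
assigns to each Turing machine $\M$ a rational Gram matrix $\bv G_\M$ of $k$ unit
vectors, with $\|\bv G_\M-\bv I\|\le\eta$, such that for every numbering of the
atoms:
\begin{itemize}
\item[i)] If $\M$ is mortal, then $\varrho(\bv G_\M)\le\varrho_0$.
\item[ii)] Otherwise some residual satisfies
$\liminf_j\|\bv r^j\|^{2/j}\ge\varrho_1$, and so $\varrho(\bv G_\M)\ge\varrho_1$.
\end{itemize}
\end{theorem}

\begin{corollary}
Fix $k$ and $\eta$ as above, and consider rational Gram matrices of $k$ unit
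vectors with $\|\bv G-\bv I\|\le\eta$. No algorithm computes $\varrho(\bv G)$ on
this class with error less than $(\varrho_1-\varrho_0)/2$. If an algorithm always
returns a rational bound $\beta(\bv G)\ge\varrho(\bv G)$, then
$\beta(\bv G)\ge\varrho(\bv G)+\varrho_1-\varrho_0$ for infinitely many $\bv G$.
\end{corollary}
\begin{proof}
Comparing such an approximation with $(\varrho_0+\varrho_1)/2$ would decide
mortality. If the last inequality held for only finitely many matrices, the test
$\beta(\bv G_\M)<\varrho_1$ and a finite table of exceptions would decide it too.
\end{proof}

The rest of this section proves Theorem~\ref{thm}. Two of the atoms act as a
clock, and make the others fire once per round. Residuals that do not follow the
clock converge quickly. For those that do, the order of nearly tied atoms
carries out a computation, and the convergence is slightly slower while the
computation lasts.

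\subsection{Computing with positive definite matrices}
For $\bv y\in\R^m$ let $\sigma_i(\bv y)$ be $1$ if $y_i>0$ and $0$ if $y_i<0$. If
$y_i=0$ it is a fixed bit, which may depend on $i$. A \emph{sign machine}
consists of a finite set $Q$, a partial map $T:Q\times\{0,1\}^m\to Q$, and
symmetric positive definite matrices $\bv S_q$, $q\in Q$. It evolves by
\[
(q,\bv y)\longmapsto\bigl(T(q,\sigma(\bv y)),\,\bv S_q\bv y\bigr)
\]
and stops when $T$ is undefined. Multiplying $\bv y$ or any $\bv S_q$ by a
positive number does not change the sequence of states.

\begin{lemma}\label{sign}
There are fixed $m,Q,T,\Lambda$ and an algorithm that assigns to each Turing
machine $\M$ rational symmetric matrices $\bv S_q$, with eigenvalues in
$[2,\Lambda]$, such that the following holds for every choice of the bits at
zero. If $\M$ is mortal, the runs from all $(q,\bv y)\in Q\times\R^m$ have
uniformly bounded length. Otherwise there is an infinite run with $\bv y\ne0$.
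\end{lemma}
\begin{proof}
A sign machine can branch on $\sigma_i$, and can double or halve $y_i$. For $i>1$
and rational $|t|\le2$ it can also add $ty_1$ to $y_i$. Indeed, if $\bv V$
subtracts $ty_1$ from $y_i$ and $\bv D$ doubles $y_i$, then
\[
\bv V^{-1}=(\bv V\bv D\bv V^\top)(\bv V\bv V^\top)^{-1}\bv D^{-1}.
\]
All these factors lie in a compact set of positive definite matrices, so a
common rescaling puts their eigenvalues in a fixed interval $[2,\Lambda]$. We
use $y_1$ as a unit and the other coordinates as counters and stacks.

\emph{Counters.} An increment or decrement adds $\pm y_1/K$ to $y_i$, where the
integer $K$ is chosen below. When $y_1>0$, define the value of the counter as the
least integer $v$ such that subtracting $vy_1/K$ gives $\sigma_i=0$. Then
$\sigma_i=1$ exactly when $v>0$, and $|v-Ky_i/y_1|\le1$. Any integer up to $K$
can be added in one operation. A \emph{guard} stops the machine unless replacing
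$y_i$ by $y_i+y_1$ gives $\sigma_i=1$ and replacing it by $y_i-y_1$ gives
$\sigma_i=0$; it then restores $y_i$. Passing the guard implies $y_1>0$ and
$|v|\le K+1$. Conversely, the guard is passed if $y_1>0$ and $|v|\le K-2$.

\emph{Stacks.} A pop returns the bit $a=\sigma_i(\bv y)$ and replaces $y_i$ by
$2y_i-(2a-1)y_1$. Define the content of the stack as the infinite sequence that
repeated pops would return. A push of $a$ applies the inverse linear map, and
stops the machine unless the result has $\sigma_i=a$. Thus every $\bv y$ defines
a content, and a successful push prepends $a$ to it. If $a_1,a_2,\dots$ is not
eventually constant, the choice $y_1=1$, $y_i=\sum_j(2a_j-1)2^{-j}$ has this
content, and all later pushes succeed.

\emph{Program.} Two stacks hold the halves of the tape. Tape symbols are coded by
words of a common length, each containing both bits. One counter holds the state
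of $\M$ as a positive integer, and another serves as a timer. The program repeats
the following pass.
\begin{itemize}
\item[(a)] Set every counter except the state counter to zero: decrement it
while it is positive, increment it until it is positive, and decrement once.
\item[(b)] Add the code number of $\M$ to a counter. Run a fixed interpreter that
performs one move of $\M$ on the state counter and the stacks. Stop if the state
or a popped word is invalid, or if $\M$ halts. Increment the timer at every
instruction of this part.
\end{itemize}
Every instruction is followed by guards on all the counters. The interpreter
exists because counter programs compute all recursive functions \cite{Min}. It
needs to pop at most two words, so there are finitely many valid executions of
(b). Choose $K$ to exceed by at least two the code number and all the counter
values in these executions. Only the coefficients $t$ depend on $\M$; the
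dimension, states and transitions do not.

An infinite computation of $\M$ now gives an infinite run with $y_1=1$.
Conversely, start from any $(q,\bv y)$. Within a bounded number of steps the
machine stops or passes a complete set of guards. Each loop in (a) moves a
counter monotonically, and (b) moves the timer monotonically. Hence every pass,
including an initial incomplete one, takes $O(K)$ steps. Each complete pass
performs a correct move of $\M$ on the tape given by the stack contents, with
invalid words replaced by arbitrary symbols. If $\M$ is mortal, the number of
passes is therefore bounded.
\end{proof}

\subsection{Construction of the atoms}
Let $\theta>0$ be a small rational number. The constants in $O(\cdot)$, and those
denoted by $C$, depend only on $k$ and on the fixed data in Lemma~\ref{sign}.
Consequently one value of $\theta$ will serve for all $\M$.

There is a \emph{hub}, labeled $0$, and its \emph{partner}, labeled $0'$. The
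other atoms are \emph{workers}, and each has a \emph{level}
$L_i\in\{2,\dots,6\}$. A \emph{relay} consists of four workers of the same level:
two \emph{triggers} $t^\pm$ and their respective \emph{followers} $f^\pm$. A
\emph{block} consists of two lists $v^+,v^-$ of $4m$ workers each. The workers
are as follows.
\begin{center}
\begin{tabular}{cl}
Level & Workers\\\hline
6 & an atom $z$; atoms $p_i^\pm$, $1\le i\le m$; a block $v_*^\pm$\\
5 & relays $U_i$, $1\le i\le m$; blocks $v_q^\pm$, $q\in Q$\\
4 & relays $X_q$, $q\in Q$\\
3 & a relay $Y$\\
2 & relays $Z_{q,a}$, $q\in Q$, $a\in\{0,1\}^m$
\end{tabular}
\end{center}
This fixes $k_0$. For larger $k$ we add workers of level 6 coupled only to the
hub. The triggers of $U_i$ are denoted by $u_i^\pm$ and called \emph{data
triggers}. The vector of the sign machine will be $x(u^+)-x(u^-)$.

In a round $n$ in which every atom fires once, the \emph{bit} $R(n)$ of a relay
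$R$ is $1$ if $f^+$ precedes $f^-$, and $0$ otherwise. Write $X(n)=q$ if
$X_q(n)=1$ and all other bits $X_{q'}(n)$ vanish. We shall enforce the rules
\begin{equation}\label{rules}
\begin{aligned}
Y(n)=1&\iff X_q(n-1)=1\text{ for some }q,\\
Z_{q,a}(n)=1&\iff X(n-1)=q,\ \ U(n-1)=a,\ \ Y(n-1)=0,\\
X_{q'}(n)=1&\iff Z_{q,a}(n-2)=1\text{ for some }(q,a)\text{ with }T(q,a)=q'.
\end{aligned}
\end{equation}
Each right side is a conjunction or disjunction of bits and negated bits. It can
therefore be written as $\sum_R W_R\,R(n-\mathrm{lag})>\tau$, with
$W_R\in\{0,\pm1\}$ and $\tau\in\mathbb Z+\frac12$. The lag is 1 for inputs of a
higher level than the output, and 2 for inputs of a lower level.

Put $\kappa=2\theta^{22}$ and
\begin{equation}\label{P}
\bv P_q=\frac{\kappa^2}{1-\kappa}(\bv S_q-\bv I)\quad(q\in Q),\qquad
\bv P_*=\theta^{22}\bv I-\sum_{q\in Q}\bv P_q .
\end{equation}
These matrices are rational and positive definite. The $LDL^\top$ factorization
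and the four square theorem give rational $m\times4m$ matrices with
$\bv F_q\bv F_q^\top=\bv P_q$ for $q\in Q\cup\{*\}$. Here
$\bv F_*=O(\theta^{11})$, and $\bv F_q=O(\theta^{22})$ for $q\in Q$.

The couplings between workers are symmetric, and vanish unless listed below.
Within a formula the signs $\pm$ agree.
\begin{itemize}
\item In a relay of level $L$, $A(t^\pm,f^\pm)=\theta^{15}$ and
$A(f^+,f^-)=\theta^{17}/L$.
\item $A(p_i^\pm,u_i^\pm)=\theta^{11}$, and $A(p_i^\pm,f^\pm)=-\theta^4$ for the
followers of $U_i$.
\item The matrix of couplings between $u^\pm$ and $v_q^\pm$ is $\bv F_q$, for
$q\in Q\cup\{*\}$.
\item For each rule in \eqref{rules}, the trigger $t^+$ of the output is coupled
to the follower $f^+$ of each input $R$. The coupling is $W_R\theta^4$ for lag 1
and $W_R\theta^5$ for lag 2.
\item For $q\in Q$, every atom of $v_q^+$ and $v_q^-$ has coupling $-\theta^5$
with the follower $f^+$ of $X_q$.
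\item $A(z,f)=-\omega_f\theta^3$ for every follower $f$, where $\omega_f=2$ for
the follower $f^-$ of $Y$ and $\omega_f=1$ otherwise.
\end{itemize}

The couplings to the hub are chosen to give the workers prescribed normalized
steps $\bar s_i$. Set $\bar s_i=L_i$, with three exceptions:
\[
\bar s_i=\begin{cases}
L_i+\theta^{15}&\text{for followers},\\
L_i-\tau\theta^{20}&\text{for the trigger $t^+$ of a rule with threshold $\tau$},\\
5+\theta^{20}/2&\text{for atoms of the blocks $v_q^\pm$, $q\in Q$}.
\end{cases}
\]
For workers $i,l$, let $B_{il}=A_{il}$ if $L_l>L_i$ or if $l$ is the trigger of
the follower $i$. Let $B_{il}=0$ otherwise. Define
\begin{equation}\label{h}
\bv h=\bar{\bv s}-\bv B\bar{\bv s}-\theta^{-1}\bv B^\top\bar{\bv s},
\qquad A_{0i}=\theta h_i .
\end{equation}
The partner is coupled only to the hub, by a rational $b>0$ satisfying
\begin{equation}\label{b}
\bigl|\,b^2/\theta+\theta\la\bv h,\bar{\bv s}\ra-1\bigr|\le\theta^{21}.
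\end{equation}
The entries of $\bv B$ and $\theta^{-1}\bv B^\top$ are $O(\theta^3)$, except for
row $z$ of the latter, which is $O(\theta^2)$. Hence
\begin{equation}\label{hsize}
h_i=L_i+O(\theta^3)\ \ (i\ne z),\qquad h_z=6+O(\theta^2),\qquad
b^2=\theta+O(\theta^2).
\end{equation}
By \eqref{h}, $\bv h$ takes exactly the same value on $u_i^+$ and $u_i^-$, on
$p_i^+$ and $p_i^-$, and on corresponding atoms of the two lists of a block.

Since $\|\bv A\|=O(\theta^{1/2})$, for small $\theta$ the matrix
$\bv G_\M=\bv I-\bv A$ is within $\eta$ of the identity. It is then the Gram
matrix of $k$ linearly independent unit vectors. It is rational and computable
from $\M$.

\subsection{Convergence from an arbitrary residual}
A \emph{round} begins with a firing of the hub and ends just before the next one.
Let $c_n$ be the hub's step in round $n$. The round is \emph{regular} if, just
after that step, the partner has charge $bc_n$ and every worker satisfies
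$|g_i/(\theta c_n)-L_i|\le1/4$. It is \emph{ordered} if every atom fires once:
first the hub, then the partner, then the workers by nonincreasing level. We
call a round \emph{greedy} if its order is that of \eqref{mp}. Other orders will
be used only to prepare an initial residual. A run is ended if its residual
vanishes.

\begin{lemma}\label{clock}
For small $\theta$ the following hold.
\begin{itemize}
\item[i)] A greedy regular round is ordered. After any ordered regular round the
hub has the largest charge in modulus, $c_{n+1}=\theta c_n(1+O(\theta))$, and the
next round is regular.
\item[ii)] Every greedy run satisfies
$\|\bv r^j\|\le C_\theta(\theta/2)^{j/k}\|\bv r^0\|$ until its first regular round
begins, where $C_\theta$ does not depend on $\bv r^0$ or $j$.
\end{itemize}
\end{lemma}
\begin{proof}
i) Measure charges in units of $\theta c_n$. The partner has charge $b/\theta$,
so it fires first. From then on the hub has charge $1+O(\theta)$. Workers that
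have fired have charge $O(\theta^3)$, and the others remain within
$1/4+O(\theta^3)$ of their levels. This gives the order and the value of
$c_{n+1}$. After the next hub step the workers have charges
$\theta h_ic_{n+1}+O(\theta^4|c_n|)$, so the next round is regular. These
estimates hold for any order within the levels.

ii) The absolute row sums of $\bv A$ are at most $1/2$. A step $c$ therefore
decreases $\sum_i|g_i|$ by at least $|c|/2$. Before a greedy step $c$ this sum is
at most $k|c|$. Thus
\begin{equation}\label{tail}
\text{the moduli of all the steps from $c$ onward add up to at most }2k|c|.
\end{equation}
In particular, if a worker fires twice with no hub step in between, the second
step is at most $C\theta^3$ times the first in modulus. The partner fires at most
once between hub steps. Also, $\|\bv r\|$ is comparable to the modulus of the next
step. It follows that any $j$ consecutive steps within one round, or before the
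first round, multiply $\|\bv r\|$ by at most
\begin{equation}\label{stretch}
C_\theta\,\theta^{2j/k},
\end{equation}
because some worker fires at least $(j-2)/k$ times.

Now consider complete rounds. By \eqref{tail}, the workers contribute
$O(\theta|c_n|)$ to $c_{n+1}$. If the partner fires in round $n-1$, its charge in
round $n$ is $bc_n$. This is larger in modulus than that contribution, so the
partner fires in round $n$ too. Hence, except in the first round in which the
partner fires, it either does not fire or has step $bc_n$. In both cases
\begin{equation}\label{ratio}
|c_{n+1}|\le C\theta|c_n|.
\end{equation}

Suppose that a complete round has $j$ steps, satisfies \eqref{ratio}, and is not
followed by a regular round. We claim that
\begin{equation}\label{loss}
|c_{n+1}|\le(C\theta)^{j/(k-1)}|c_n|.
\end{equation}
For $j\le k-1$ this follows from \eqref{ratio}. If every atom fires exactly once,
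then after the next hub step the partner has charge $bc_{n+1}$ and the workers
have charges $\theta h_ic_{n+1}+O(\theta^3|c_n|)$. Failure of regularity forces
$|c_{n+1}|\le C\theta^2|c_n|$, which gives \eqref{loss}. In the remaining case,
let $a+1\ge2$ be the largest number of firings of a worker. Then
$j\le(k-1)(a+1)$, and
\[
|c_{n+1}|\le4k^2(C\theta^3)^a|c_n|\le\theta^{a+1}|c_n|.
\]
This proves the claim.

For small $\theta$ we have $(C\theta)^{1/(k-1)}\le(\theta/2)^{1/k}$. At most four
stretches of the run are not covered by \eqref{loss}: the steps before the first
round, the first round in which the partner fires, the round preceding the first
regular round, and an unfinished round. Applying \eqref{stretch} to these
completes the proof.
\end{proof}

\subsection{Selection order in the regular rounds}
Consider consecutive ordered regular rounds, numbered from 0. Changing the sign
of the residual does not affect the selections, so we assume $c_0>0$. Write the
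step of worker $i$ in round $n$ as $\theta c_ns_i^n$, and put
\[
c_{n+1}=\theta\mu_nc_n,\qquad \de^n=\bv s^n-\bar{\bv s},\qquad
\bv e^n=\bv s^n/\mu_n-\bar{\bv s}.
\]
Adding the charges received by each atom since it last fired gives
\begin{align}
\mu_n&=b^2/\theta+\theta\la\bv h,\bv s^n\ra
=1+\theta\la\bv h,\de^n\ra+O(\theta^{21}),\label{mu}\\
s_i^n&=h_i+\sum_{\substack{l\text{ before }i\\\text{in round }n}}A_{il}s_l^n
+\frac1{\theta\mu_{n-1}}
\sum_{\substack{l\text{ after }i\\\text{in round }n-1}}A_{il}s_l^{n-1},
\label{rec}
\end{align}
where the sums run over workers. In particular
$\bv e^n=\de^n+O(\theta\|\de^n\|+\theta^{21})$.

An \emph{inversion} occurs when a follower fires before its own trigger. A block
is \emph{early} if all its atoms fire before all the data triggers, and
\emph{late} if they all fire after them. Let $\nu$ be the number of relays and
$\ell$ the sum of their levels, and set
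\[
\bar\mu=1+\ell(\theta^{17}+\theta^{18})-6(\nu+1)\theta^{19}.
\]
This number does not depend on $\M$.

\begin{lemma}\label{order}
For small $\theta$ and $n\ge9$ the following hold.
\begin{itemize}
\item[i)] If round $n-2$ has an inversion, then $\mu_n<\bar\mu$.
\item[ii)] If round $n-1$ has no inversion and round $n$ is greedy, then in round
$n$ each follower fires immediately after its trigger.
\item[iii)] If, in addition to the hypotheses of ii), round $n-2$ has no
inversion, then \eqref{rules} holds at $n$. Block $q\in Q$ is late if
$X_q(n-2)=1$ and early otherwise, and
\begin{equation}\label{signal}
\mu_n=\bar\mu+6\theta^{19}Y(n-2)+O(\theta^{20}).
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
Substituting \eqref{h} in \eqref{rec} gives
\begin{equation}\label{dev}
\de^n=\bv B\de^n+\theta^{-1}\bv B^\top\bv e^{n-1}+\bm\phi^n .
\end{equation}
The vector $\bm\phi^n$ accounts for the couplings within a level, and is the sum
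of the following terms.
\begin{itemize}
\item[(a)] An inversion of $(t,f)$ in round $n-1$ contributes
$\theta^{14}s_t^{n-1}/\mu_{n-1}$ at $f$ and $-\theta^{14}s_f^{n-1}/\mu_{n-1}$ at
$t$. An inversion in round $n$ contributes $-\theta^{15}s_t^n$ at $f$ and
$\theta^{15}s_f^n$ at $t$.
\item[(b)] Let $f,f'$ be the followers of a relay of level $L$. Then $f$ receives
$\theta^{16}s_{f'}^{n-1}/(L\mu_{n-1})$ if it preceded $f'$ in round $n-1$, and
$\theta^{17}s_{f'}^n/L$ if it comes after $f'$ in round $n$.
\item[(c)] The couplings $\bv F_q$, $q\in Q$, contribute $O(\theta^{21})$ at the
data triggers and at the atoms of these blocks.
\end{itemize}
Thus $\bm\phi^n=O(\theta^{14})$, and
\begin{equation}\label{contr}
\|\de^n\|\le C\bigl(\theta^2\|\de^{n-1}\|+\|\bm\phi^n\|+\theta^{23}\bigr).
\end{equation}
Since $\de^0=O(1)$, we obtain $\de^n=O(\theta^{14})$ for all $n\ge7$. By
\eqref{dev},
\begin{equation}\label{dphi}
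\delta_i^n=\phi_i^n+O(\theta^{17})\qquad(i\ne z,\ n\ge8).
\end{equation}

We next evaluate $\mu_n$. Suppose that $\de^{n-1}$, $\de^n$ and $\bm\phi^n$ are
$O(\Delta)$, where $\Delta$ is $\theta^{14}$ or $\theta^{16}$. By \eqref{hsize}
and \eqref{dev},
\[
h_i\delta_i^n=L_i\phi_i^n+O(\theta^3\Delta)\quad(i\ne z),\qquad
h_z\delta_z^n=-6\theta^2\sum_f\omega_f\delta_f^{n-1}+O(\theta^3\Delta).
\]
In $\sum_iL_i\phi_i^n$ the terms (a) cancel in pairs up to $O(\theta^{28})$. The
terms (b) add up to $\ell(\theta^{16}+\theta^{17})+O(\theta^{30})$, whatever the
bits are. Hence \eqref{mu} becomes
\begin{equation}\label{mu2}
\mu_n=1+\ell(\theta^{17}+\theta^{18})
-6\theta^3\sum_f\omega_f\delta_f^{n-1}+O(\theta^4\Delta).
\end{equation}

i) By \eqref{dphi}, $\delta_f^{n-1}=L_f\theta^{14}+O(\theta^{15})$ if $f$ was
inverted in round $n-2$, and $\delta_f^{n-1}=O(\theta^{15})$ otherwise. With
$\Delta=\theta^{14}$, equation \eqref{mu2} gives
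$\mu_n\le\bar\mu-12\theta^{17}+O(\theta^{18})<\bar\mu$.

ii) Let $o_i$ be the charge of worker $i$, in units of $\theta c_n$, just before
the first worker of its level fires. The calculation leading to \eqref{dev} gives
\begin{equation}\label{open}
o_i=\bar s_i-\chi_i+\sum_{l:\,L_l>L_i}A_{il}\delta_l^n
+\theta^{-1}(\bv B^\top\bv e^{n-1})_i+\psi_i .
\end{equation}
Here $\chi_i=\theta^{15}\bar s_t$ if $i$ is a follower with trigger $t$, and
$\chi_i=0$ otherwise. The term $\psi_i$ is the part of $\phi_i^n$ that comes from
round $n-1$. As that round has no inversion, $\psi_i$ is $O(\theta^{16})$ for
followers and $O(\theta^{21})$ for the other workers.

At a level $L\le5$ the followers therefore start at
$L-(L-1)\theta^{15}+O(\theta^{16})$, and the other workers at $L+O(\theta^{16})$.
The firing of a trigger raises its follower to $L+\theta^{15}+O(\theta^{16})$.
Until an inversion occurs, all other changes to the waiting workers of this level
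are $O(\theta^{17})$. So a follower is below its trigger until the trigger fires,
and then has the largest charge.

iii) Rounds $n-2$, $n-1$ and $n$ have no inversion. By \eqref{contr}, $\de^{n-1}$
and $\de^n$ are $O(\theta^{16})$. For the followers of a relay $R$ and
$j\in\{n-1,n\}$, equation \eqref{dphi} gives
\begin{equation}\label{bits}
\delta_{f^+}^j=\theta^{16}R(j-1)+O(\theta^{17}),\qquad
\delta_{f^-}^j=\theta^{16}\bigl(1-R(j-1)\bigr)+O(\theta^{17}).
\end{equation}
The same formulas hold for $e_{f^\pm}^j$. For the output relay of a rule,
\eqref{open} now reads
\[
o_{t^+}=L+\theta^{20}\Bigl(\sum_RW_R\,R(n-\mathrm{lag})-\tau\Bigr)
+O(\theta^{21}),\qquad o_{t^-}=L+O(\theta^{21}).
\]
The bracket has modulus at least $1/2$, and each of these two charges is
unchanged until its trigger fires. Together with ii), this proves \eqref{rules}.

Likewise, the data triggers start at $5+O(\theta^{21})$, and the atoms of block
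$q$ start at
\[
5+\theta^{20}\bigl(\tfrac12-X_q(n-2)\bigr)+O(\theta^{21}).
\]
These charges change by $O(\theta^{22})$ while the atoms wait, which proves the
assertion about the blocks. Finally, \eqref{bits} gives
\[
\sum_f\omega_f\delta_f^{n-1}=\theta^{16}\bigl(\nu+1-Y(n-2)\bigr)+O(\theta^{17}).
\]
Equation \eqref{mu2} with $\Delta=\theta^{16}$ yields \eqref{signal}.
\end{proof}

The preceding estimates determine the order of firing. The vector of the sign
machine, however, must be updated exactly. Let $y_i^n=x(u_i^+)-x(u_i^-)$ at the
beginning of round $n$. Call a round \emph{plain} if each follower fires
immediately after its trigger and all the blocks are early.

\begin{lemma}\label{data}
If round $n$ is plain, then $\bv y^{n+1}=\kappa\bv y^n$. If it is also greedy,
then $U(n)=\sigma(\bv y^n)$, where the bit at $y_i=0$ is $1$ exactly when $u_i^+$
has a smaller index than $u_i^-$.

Suppose instead that round $n-1$ is plain, and that in round $n$ there is no
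inversion, block $q$ is late and the others are early. Then
$\bv y^{n+1}=\kappa\bv S_q\bv y^n$.
\end{lemma}
\begin{proof}
We use the coefficient update in \eqref{fire}. Take a data trigger $u=u_i^\pm$,
its follower $f$, and $p=p_i^\pm$. They fire in the order $p,u,f$. When $p$ fires
it acquires the coefficient $\theta h_px_0+\theta^{11}x_u-\theta^4x_f$. The joint
contribution of $p$ and $f$ to the new value of $x_u$ is therefore
\[
\theta^{11}x_p+\theta^{15}x_f=\theta^{12}h_px_0+\theta^{22}x_u .
\]
The follower has cancelled exactly. The hub terms are equal for the two signs,
so they cancel in $\bv y$.

Similarly, when block $q\in Q\cup\{*\}$ fires early in round $n$, the hub and any
follower coupled to it contribute equally to its two lists. It thus acquires
$x(v_q^+)-x(v_q^-)=\bv F_q^\top\bv y^n$. In a plain round, \eqref{P} gives
\[
\bv y^{n+1}=\Bigl(\theta^{22}\bv I+\bv P_*+\sum_{q\in Q}\bv P_q\Bigr)\bv y^n
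=\kappa\bv y^n .
\]
When the first of $u_i^\pm$ fires, both charges already equal the steps that these
atoms will take. Their difference is $y_i^n-y_i^{n+1}=(1-\kappa)y_i^n$. Both are
positive, so greedy selection gives $U_i(n)=\sigma_i(\bv y^n)$.

In the second situation block $q$ still holds
$\bv F_q^\top\bv y^{n-1}=\kappa^{-1}\bv F_q^\top\bv y^n$ when the data triggers
fire. Hence
\[
\bv y^{n+1}=\kappa\bv y^n+(\kappa^{-1}-1)\bv P_q\bv y^n
=\kappa\bv S_q\bv y^n.\qedhere
\]
\end{proof}

\subsection{Separation of the two rates}\label{sep}
\begin{proof}[Proof of Theorem~\ref{thm}]
Fix a sufficiently small $\theta$, and rationals
\[
\bigl(\theta(\bar\mu+\tfrac12\theta^{19})\bigr)^{2/k}\le\varrho_0<\varrho_1\le
\bigl(\theta(\bar\mu+\theta^{19})\bigr)^{2/k}.
\]
These choices are independent of $\M$.

i) Consider any greedy run. Since $(\theta/2)^{2/k}<\varrho_0$,
Lemma~\ref{clock} gives the required bound until the first regular round. If
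there is such a round, number it 0. From then on every round has $k$ steps and
$1/2\le\mu_n\le2$. It suffices to bound, independently of $\bv r^0$, the number of
rounds with $\mu_n>\bar\mu+\theta^{19}/2$.

Let $n_0$ be the first index $n\ge8$ of a round without inversions. By
Lemma~\ref{order}\,i), $\mu_n<\bar\mu$ for $10\le n\le n_0+1$. This settles the
case $n_0=\infty$. Otherwise no later round has an inversion, and
Lemma~\ref{order}\,iii) applies to every $n\ge n_0+2$.

Call round $n$ \emph{active} if some $X_q(n)$ equals 1. For $n\ge n_0+5$ the rules
\eqref{rules} show that, if round $n$ is active, then for some $q$
\begin{equation}\label{back}
X(n-3)=q,\qquad X(n)=T\bigl(q,U(n-3)\bigr),\qquad
\text{round $n-4$ is inactive}.
\end{equation}
Suppose that round $N$ is active. Then so is every round $n\equiv N\pmod3$ with
$n_0+2\le n\le N$. Take such an $n$ with $n_0+8\le n\le N-3$. Applying
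\eqref{back} at $n+3$ shows that $X(n)=q$ for some $q$, and that round $n-1$ is
inactive. Round $n-2$ is inactive too, because otherwise round $n-6$ would be
inactive.

Consequently rounds $n$ and $n+1$ are plain, and in round $n+2$ only block $q$ is
late. By Lemma~\ref{data},
\begin{equation}\label{sim}
X(n+3)=T\bigl(q,\sigma(\bv y^n)\bigr),\qquad
\bv y^{n+3}=\kappa^3\bv S_q\bv y^n .
\end{equation}
Up to positive factors, these rounds form a run of the sign machine. If $\M$ is
mortal, Lemma~\ref{sign} bounds $N-n_0$ in terms of $\M$ alone. So $Y(n-2)=0$ for
all but a bounded number of $n\ge n_0+2$, and \eqref{signal} gives the required
estimate.

ii) Let $(q,\bv y)$, with $\|\bv y\|=1$, start an infinite run of the sign
machine. Take the coefficients $x_0=1$, $x_{0'}=b$, and $x_i=\theta h_i$ for the
workers, and then add $\theta^4y_i$ to $x(u_i^+)$. The hub has charge
$1+O(\theta)$, the partner has charge zero, and the workers have charges
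$O(\theta^4)$. Firing the hub thus opens a regular round with
$\bv y^0=\theta^4\bv y$.

Perform rounds $0,\dots,9$ in a prescribed order, so that they are ordered and
plain. Choose the order in each relay so that all the bits $X,Y,Z$ vanish, except
that $X(9)=q$, and so that $U(9)=\sigma(\bv y)$. The residual obtained is our
$\bv r^0$. From here on we use greedy selection. Lemmas~\ref{clock}\,i),
\ref{order} and \ref{data} apply, since they do not require the earlier rounds to
be greedy.

At $n=9$ the following properties hold: $X(n)$ is a single state, $Y(n)=0$, the
bits $Z(n-1)$ and $Z(n)$ vanish, round $n-1$ is inactive, round $n$ is plain, and
$U(n)=\sigma(\bv y^n)$. If they hold at $n$ and the transition is defined, the
rules make rounds $n+1$ and $n+2$ inactive and give \eqref{sim}. The same
properties then hold at $n+3$. By induction every third round is active, and so
$Y=1$ in every third round.

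By \eqref{signal}, the product of three consecutive multipliers $\mu_n$ is
eventually
\[
\bar\mu^3+6\theta^{19}+O(\theta^{20})\ge(\bar\mu+\theta^{19})^3 .
\]
Each round has $k$ steps, and before round $n$ the residual has norm at least
$c_n$. Hence $\liminf_j\|\bv r^j\|^{2/j}\ge\varrho_1$.
\end{proof}

\noindent{\bf Remark 1:} The number $k_0$ is large and the gap
$\varrho_1-\varrho_0$ is very small; we have optimized neither. The theorem
concerns bounds which, like \eqref{known}, hold for all initial residuals. It
covers every fixed priority order for ties. It does not cover ties resolved anew
by an adversary at each step, since the bits $U_i$ would then be arbitrary at
$\bv y=0$.

\section{Periodic selection patterns}\label{per}
A natural way to show that a convergence bound is sharp is to exhibit a residual
for which the selected indices repeat. For the joint spectral radius, periodic
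products approach the worst case arbitrarily closely \cite{BW}. For self
projections this can fail. The proof uses the link between undecidability and
aperiodic Turing machines, which are studied in \cite{BCN}.

\begin{theorem}
Let $k,\eta,\varrho_0,\varrho_1$ be as in the proof of Theorem~\ref{thm}. There is
a rational Gram matrix of $k$ unit vectors, with $\|\bv G-\bv I\|\le\eta$ and
$\varrho(\bv G)\ge\varrho_1$, such that
\[
\limsup_{j\to\infty}\|\bv r^j\|^{2/j}\le\varrho_0
\]
whenever the sequence $l_1,l_2,\dots$ in \eqref{mp} is eventually periodic.
\end{theorem}
\begin{proof}
The \emph{trace} of a Turing computation is its sequence of states and scanned
symbols. A sequence is a trace exactly when its states follow the transition
table and each revisited cell shows the symbol last written there. For a
sequence of period $P$ this is a finite check. Indeed, if the head has zero
displacement per period, consecutive visits to a cell are at most $P$ moves
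apart. Otherwise any two visits are at most $P^2$ moves apart.

The machines with an infinite periodic trace can therefore be enumerated. The
mortal machines can be enumerated too, because their running times are bounded.
Since mortality is undecidable, some machine $\M$ belongs to neither class. Take
$\bv G=\bv G_\M$, so that $\varrho(\bv G)\ge\varrho_1$.

Consider a run with eventually periodic indices. The argument in Sec.~\ref{sep}
gives the stated bound unless $n_0$ is finite and infinitely many rounds are
active. In that case \eqref{sim} is an infinite run of the sign machine, and its
states and sign patterns are eventually periodic. The program of
Lemma~\ref{sign} then eventually repeats the same instructions and pops the same
words. The state counter changes by the same amount in every period, and this
amount is zero because the counter is bounded. Thus $\M$ has an infinite periodic
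trace, a contradiction.
\end{proof}

\section{Conclusions}\label{con}
The possible improvement of the rate $1-\lambda/k$ for the self projection step
was examined, for bounds valid for all residuals and with ties broken by index.
Finite computations give upper bounds that converge to the optimal rate.
Nevertheless, for every sufficiently large fixed number of atoms, each computable
bound exceeds that rate by a fixed margin on infinitely many nearly orthonormal
systems. Examples with periodic selections can fall short of it by the same
margin.

The construction leaves open the least number of atoms for which this happens. It
also leaves open whether the exponent $-\log\varrho(\bv G)$ can be computed to
within a moderate constant factor.

\end{document}
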